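# WORST-CASE ALMOST SURE RATES AT A POINT FOR KERNEL DENSITY ESTIMATION UNDER ASSOCIATION AND A DIAGONAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary associated sequences whose pair distributions have a summable diagonal decomposition and whose covariances are $O(j^{-a})$. The worst almost sure order of the centered kernel density estimator at a fixed point is determined for compactly supported Lipschitz kernels positive at the origin, bandwidths $h_n=n^{-\beta}$ with $0<\beta<1$, and all but two values of $a$. After multiplication by $\sqrt{nh_n}$, this order is $(\log\log n)^{1/2}$, $(\log n)^{1/2+o(1)}$ or $(\log n)^{3/2+o(1)}$, with exact series tests in the last two cases. The transitions occur at $a=\max\{1+4\beta,\frac{1+\beta}{1-\beta}\}$ and $a=\frac{1+5\beta}{1+\beta}$. One of the examples behind the lower bounds reproduces Menshov's phenomenon for orthogonal series within an associated sequence.

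**Keywords:** kernel estimation, association, diagonal decomposition, almost sure rates, Rademacher–Menshov theorem.

**AMS Subject Classification (2020):** 62G07, 62G20, 60F15.

## 1. Introduction

Several authors have shown that the kernel density estimator $\widehat f_n$ converges nearly as fast for associated samples as for independent ones. Masry [9] did so assuming absolute continuity of the joint distributions of all dimensions. Henriques, Oliveira [8] made an assumption on pairs only, the diagonal decomposition used in Oliveira [13], which allows ties. In terms of
$$\Delta_n=\sqrt{nh_n}\,\big(\widehat f_n(x)-\mathbb E\widehat f_n(x)\big),$$
they obtained $\Delta_n=O(n^{\delta/2}\log^{1/2}n)$ almost surely, with $\delta\in(0,1)$, for geometrically decreasing covariances. Their method gave no almost sure rate for polynomially decreasing ones. For independent samples the exact order is $(\log\log n)^{1/2}$, by Hall [7].

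Later, Douge [3] derived uniform rates from a new exponential inequality under association, and Doukhan, Neumann [5] proved Bernstein inequalities for rapidly decreasing weak dependence coefficients. For polynomially decreasing coefficients, Ragache, Wintenberger [14] obtained pointwise moment bounds, and uniform almost sure rates that lose a power of $n$. Doukhan, Klesov, Lang [4] obtained rates from maximal moment inequalities. All these results are upper bounds.

The present article determines how far the pointwise rate of [8] can be improved under the same diagonal decomposition. We take a compactly supported Lipschitz kernel positive at the origin, $h_n=n^{-\beta}$ with $0<\beta<1$, and covariances $O(j^{-a})$. Put
$$a_1=\frac{1+5\beta}{1+\beta},\qquad a_2=\min\{1+4\beta,3\},\qquad a_3=\max\Big\{1+4\beta,\frac{1+\beta}{1-\beta}\Big\},$$
so that $1<a_1<a_2\le a_3$. For positive nondecreasing $\psi_n$, Theorem 4.6 gives the following answer.

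| Covariance exponent | $\Delta_n=O(\psi_n)$ a.s. for every such sequence |
|---|---|
| $a<a_1$ | if and only if $\sum_n \log^2 n/(n\psi_n^2)<\infty$ |
| $a_1<a<a_3$ | if and only if $\sum_n 1/(n\psi_n^2)<\infty$ |
| $a>a_3$ | for $\psi_n=(\log\log n)^{1/2}$, and for no smaller order |

For $h_n=n^{-1/5}$ the thresholds are $5/3$ and $9/5$. If ties are excluded, $a_3$ is replaced by $a_2$, so mass on the diagonal changes the table exactly when $\beta>1/2$. The middle regime is one-sided: there the negative part of $\Delta_n$ is still $O((\log\log n)^{1/2})$. We do not settle the critical values of $a$, and we do not treat uniformity in $x$.

Sufficiency in the first line is the classical Rademacher–Menshov argument, in the spirit of [4]. For general orthogonal sequences that argument is sharp, by Menshov [10] and Tandori [16], and our example borrows the Hilbert kernel from this theory. Hiding dependence from low-dimensional distributions is also a familiar source of counterexamples, see Bradley, Pruss [2]. Such examples cannot be used here, because pairwise independent associated variables are independent [12]. The main construction of this article cancels the trace that rare perturbations leave on the pair densities, while keeping every observation monotone in a family of independent variables.

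## 2. Definitions and assumptions

The estimator is
$$\widehat f_n(x)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{h_n}\Big).$$
The point $x$ is fixed, and by translation we take $x=0$. Random variables are associated if any two coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance, whenever it exists. Nondecreasing functions of independent variables are associated (Esary, Proschan, Walkup [6]). We use the following assumptions.

**(A1)** $(X_t)_{t\in\mathbb Z}$ is strictly stationary, associated and square integrable, with a bounded continuous marginal density $f$.

**(A2)** $K$ is a Lipschitz probability density vanishing outside $[-1,1]$, $K(0)>0$, and $h_n=n^{-\beta}$ with $0<\beta<1$.

**(A3)** For $j\ge1$ the distribution of $(X_0,X_j)$ is $g_{1,j}(u,v)\,du\,dv+g_{2,j}(u)\,du\,\delta_u(dv)$, with $g_{2,j}$ continuous. The series $\sum_j|g_{1,j}-f\otimes f|$ and $\sum_jg_{2,j}$ converge uniformly and have bounded sums.

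**(A4)** $\operatorname{Cov}(X_0,X_j)=O(j^{-a})$, where $a>0$.

Here $(g\otimes g')(u,v)=g(u)g'(v)$. Assumption (A3) is the diagonal decomposition of [8]. We say that there are *no ties* if all $g_{2,j}$ vanish.

Throughout, $\psi=(\psi_n)$ is positive and nondecreasing, and
$$I_\alpha(\psi)=\sum_{n\ge2}\frac{(\log n)^{2\alpha}}{n\psi_n^2},\qquad\alpha=0,1.$$
This series converges if and only if $\sum_kk^{2\alpha}\psi_{2^k}^{-2}$ does. The letters $c,C$ denote positive constants that may change from line to line. For a finite set $A$ of integers write
$$S_A(g)=\sum_{t\in A}\big(g(X_t)-\mathbb Eg(X_t)\big),\qquad S_m(g)=S_{[1,m]}(g).$$

Let $H_j(u,v)=\mathrm P(X_0\le u,X_j\le v)-\mathrm P(X_0\le u)\mathrm P(X_j\le v)$. Under (A1), $H_j\geq0$, and $\iint H_j=\operatorname{Cov}(X_0,X_j)$ by Hoeffding's identity. Define
$$\Gamma(q,r)=\frac1{r^2}\sum_{j\ge q}\iint_{[-r,r]^2}H_j .$$
The first lemma is a form of Newman's covariance inequality [11].

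**Lemma 2.1.** *Assume* (A1). *Let $g$ vanish outside $[-r,r]$ and have Lipschitz constant at most $L_0/r$. Let $A,B$ be finite sets with $\min B-\max A\ge q$. If $F$ and $G$ are functions of $(g(X_t))_{t\in A}$ and $(g(X_t))_{t\in B}$, with Lipschitz constants $L_1$ and $L_2$ for the $\ell^1$ distance, then*
$$|\operatorname{Cov}(F,G)|\le L_0^2L_1L_2\,|A|\,\Gamma(q,r).$$

*Proof:* Put $V_t=\max(-1,\min(1,X_t/r))$, $F_1=L_0L_1\sum_AV_t$ and $G_1=L_0L_2\sum_BV_t$. Since $g(X_t)=g(rV_t)$, the variables $F_1\pm F$ and $G_1\pm G$ are nondecreasing functions of the $X_t$. Adding the resulting covariance inequalities in pairs gives $|\operatorname{Cov}(F,G)|\le\operatorname{Cov}(F_1,G_1)$. Finally, $\operatorname{Cov}(V_0,V_j)=r^{-2}\iint_{[-r,r]^2}H_j$. ∎

The second lemma combines the variance computation of [13] with the Rademacher–Menshov argument.

**Lemma 2.2.** *Assume* (A1) *and* (A3). *If $g$ is bounded, measurable and vanishes outside $[-r,r]$, with $r\le2$, then for finite nonempty $A\subset\mathbb N$,*
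$$\mathbb ES_A(g)^2\le C|A|\,r\|g\|_\infty^2,\tag{2.1}$$
$$\mathbb E\max_mS_{A\cap[1,m]}(g)^2\le C|A|\log^2(2|A|)\,r\|g\|_\infty^2.\tag{2.2}$$

*Proof:* For $j\geq1$,
$$\operatorname{Cov}(g(X_0),g(X_j))=\iint(g\otimes g)(g_{1,j}-f\otimes f)+\int g^2g_{2,j}.$$
Summing absolute values gives (2.1). For (2.2), enumerate $A$ and write each initial segment as a union of dyadic segments, at most one of each length. Then apply the Cauchy–Schwarz inequality and (2.1). ∎

## 3. Main results: upper bounds

In this section (A1)–(A3) are in force. Five lemmas lead to Theorem 3.6. The usual bound $H_j\le C\operatorname{Cov}^{1/3}(X_0,X_j)$, see Roussas [15], is too weak for our purpose. Under (A3) the exponent can essentially be raised to $1/2$, despite the diagonal mass.

**Lemma 3.1.** *Assume* (A4) *with $a>1$. For $q\ge1$ and $0<r\le1$,*
$$\Gamma(q,r)\le Cq^{1-a}r^{-2},\qquad\Gamma(q,r)\le Cq^{(1-a)/2}\log(2/r).$$

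*Proof:* Let $H=\sum_{j\ge q}H_j$ and $\delta=q^{(1-a)/2}$. Then $\iint H\le C\delta^2$. This gives the first bound, and also the second if $\delta\le r^2$.

Suppose $\delta>r^2$. If $u'\le u\le v\le v'$, the rectangle $(u',u]\times(v,v']$ misses the diagonal. So (A3) and $H_j\ge0$ give
$$H(u,v)\le H(u',v)+H(u,v')+C(u-u')(v'-v).\tag{3.1}$$
Let $N$ be the least integer with $2^Nr^2\ge\delta$, so that $1\le N\le C\log(2/r)$. Take independent uniformly distributed points
$$u_0,v\in[-r,r],\qquad u_i\in[-2^ir,-2^{i-1}r]\ \ (1\le i\le N),\qquad v_i\in[r,r+2^{-i}\delta/r]\ \ (0\le i<N).$$
For $i<N$ we have $(u_i-u_{i+1})(v_i-v)\le9\delta$. On the event $u_0\le v$, iteration of (3.1) therefore yields
$$H(u_0,v)\le H(u_N,v)+\sum_{i<N}\big(H(u_i,v_i)+C\delta\big).$$
Each pair on the right is uniform on a rectangle of area at least $\delta/2$, so the right side has mean at most $CN\delta$. The event $u_0>v$ is treated by exchanging the coordinates. ∎

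From now on $n=2^k$, $h=h_n$ and $\sigma=\sqrt{nh}$, with $k$ large. For $z\in[1,2]$ put $K_z(y)=K(-zy/h)$. If $n\le m\le2n$, then
$$\Delta_m=S_m(K_z)/\sqrt{mh_m},\qquad z=h/h_m,\qquad mh_m\ge\sigma^2.$$

Write $S^*(g)=\max_{m\le2n}|S_m(g)|$. The derivative $\partial_zK_z$ has a version bounded by $C$ and vanishing outside $[-h,h]$. By Minkowski's inequality and (2.2),
$$\Big\|\sup_{z_0\le z\le z_1}S^*(K_z-K_{z_0})\Big\|_2\le C(z_1-z_0)k\sigma.\tag{3.2}$$

In Lemmas 3.2–3.5 we assume (A4) with $a>a_1$. This is exactly the condition under which one can choose
$$\frac{2\beta}{a-1}<\tau'<\tau<\frac{1+\beta}2.\tag{3.3}$$
Let $p=\lceil n^\tau\rceil$ and $q=\lceil n^{\tau'}\rceil$. By Lemma 3.1 there is $\gamma>0$ such that
$$\Gamma(q,h)\le Chn^{-\gamma},\qquad ph\le C\sigma n^{-\gamma},\qquad q\le Cpn^{-\gamma}.\tag{3.4}$$
Starting at $1$, lay out blocks $B_1,\dots,B_J$ of length $p$ separated by gaps of length $q$, where $J$ is the power of $2$ with $2n\le Jp<4n$. Define
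$$Y_i(g)=S_{B_i}(g),\qquad W^\pm(g)=\max_{0\le j\le J}\Big(\pm\sum_{i\le j}Y_i(g)\Big),\qquad \mathcal Z_k=\{1+ik^{-4}:0\le i<k^4\}.$$
Let $\mathcal G$ be the class of functions vanishing outside $[-h,h]$ with Lipschitz constant at most $4\operatorname{Lip}(K)/h$. It contains the $K_z$ and their differences.

**Lemma 3.2.** *Almost surely, as $k\to\infty$,*
$$\max_{n\le m\le2n}(\pm\Delta_m)\le\sigma^{-1}\max_{z\in \mathcal Z_k}W^\pm(K_z)+o(1).$$

*Proof:* By (3.2), the largest error made in $S_m(K_z)$ by rounding $z$ down to $\mathcal Z_k$ has second moment at most $Ck^4(k^{-3}\sigma)^2=C\sigma^2k^{-2}$. It is therefore $o(\sigma)$ almost surely.

By (2.2) and (3.4), the largest contribution of the gaps, over $m\le 2n$ and $z\in\mathcal Z_k$, has second moment at most $Ck^6\sigma^2n^{-\gamma}$. It too is $o(\sigma)$ almost surely.

Finally, $K_z\ge0$ implies $-Cph\le S_A(K_z)\le Y_i(K_z)+Cph$ for $A\subset B_i$. Since $ph=o(\sigma)$, this disposes of the incomplete block. ∎

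The next proof adapts the maximal inequality of Newman, Wright [12] to nonmonotone functions.

**Lemma 3.3.** *We have $\big\|\max_{z\in\mathcal Z_k}W^\pm(K_z)\big\|_2\le C\sigma$.*

*Proof:* Let $g\in\mathcal G$, $W_{J+1}=0$ and $W_i=(\pm Y_i(g)+W_{i+1})_+$, so that $W_1=W^\pm(g)$. By Lemma 2.1,
$$\mathbb EW_i^2\le\mathbb EY_i(g)^2+\mathbb EW_{i+1}^2+Cp\,\Gamma(q,h).$$
Summing, and using (2.1) and (3.4), gives $\|W^\pm(g)\|_2\le C\sigma(\|g\|_\infty+n^{-\gamma/2})$.

Apply this to $K_1$ and to the differences of consecutive $K_z$, $z\in\mathcal Z_k$, which are bounded by $Ck^{-4}$. As $W^\pm$ is subadditive, the norm in the statement is at most $C\sigma(1+k^4n^{-\gamma/2})$. ∎

Put $b=\sigma k^{-4}$.

**Lemma 3.4.** *There is a constant $A$ such that, for $g\in\mathcal G$ and either sign, the variables $\overline Y_i=\min(\pm Y_i(g),b)$ satisfy*
$$\mathrm P\Big(\max_{j\le J}\sum_{i\le j}\overline Y_i>A\sigma\sqrt{\log k}\Big)\le Ck^{-6}.$$

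*Proof:* For an interval $I$ of indices let $S=\sum_I\overline Y_i$, and let $S'$ be the corresponding sum of independent copies. We have $\overline Y_i\le b$, $\mathbb E\overline Y_i\le0$ and $\mathbb E\overline Y_i^2\le Cph$. The one-sided Bernstein inequality [1, Chapter 2] gives, for $y>0$,
$$\mathrm P(S'>y/2)\le\exp\Big(-\frac{cy^2}{|I|ph+by}\Big).$$
Removing one block at a time, and applying Lemma 2.1 to real and imaginary parts, gives
$$|\mathbb Ee^{iuS}-\mathbb Ee^{iuS'}|\le Cu^2|I|p\,\Gamma(q,h).$$

Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Then $\chi(v)=\int(e^{iuv}-1)u^{-1}\vartheta(u)\,du$ for a Schwartz function $\vartheta$. Comparing $\mathbb E\chi(S/y)$ with $\mathbb E\chi(S'/y)$, we get
$$\mathrm P(S>y)\le\exp\Big(-\frac{cy^2}{|I|ph+by}\Big)+\frac{C|I|ph}{n^\gamma y^2}.$$

For $0\le d\le\log_2J\le k+2$, apply this to the $2^d$ dyadic intervals of length $2^{-d}J$, with $y=y_d=A\sigma\sqrt{\log k}/(2(d+1)^2)$. Every initial segment is a union of at most one interval from each level, and $\sum_dy_d\le A\sigma\sqrt{\log k}$. For $A\geq1$ the required probability is thus at most
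$$\sum_{d\le k+2}2^d\Big(e^{-cA^22^d(d+1)^{-4}\log k}+e^{-ck^2}\Big)+Ck^5n^{-\gamma}.$$
This is $O(k^{-6})$ if $A$ is large. ∎

It remains to remove the truncation. Let $N(B)=\#\{t\in B:|X_t|\le h\}$.

**Lemma 3.5.** *Suppose either that there are no ties and $\tau<\beta$, or that $a>a_3$ and $\tau<1/2$. Then, almost surely, $\max_{i\le J}N(B_i)\le b/\|K\|_\infty$ for all large $k$.*

*Proof:* In the first case $\mathbb E[N(B_i)(N(B_i)-1)]\le Cp^2h^2$. The probability of failure at scale $k$ is then at most $CJp^2h^2/b^2\le Ck^8ph$, which is summable.

In the second case fix an integer $\nu>2/(1-\beta)$, a small $\varepsilon\in(0,\gamma)$, and an integer $D$ with $D^\varepsilon\ge4\nu$. Put $y=\sigma n^{-\varepsilon}$. Embed each $B_i$ in an interval of length $D^{j_0}\in[p,Dp)$ and subdivide it $D$-adically. Call a subinterval $I$ of length $D^j$ *heavy* if
$$N(I)>y_j:=(4\nu)^{j-j_0}b/\|K\|_\infty.$$
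For large $k$ we have $y_j\ge2Dy>1$ for all $j\geq0$, so singletons are not heavy.

Failure therefore produces a heavy interval with no heavy child. At least $2\nu$ of its children have $N>y$, since otherwise its count would be at most $2\nu y_{j-1}+Dy\le y_j$. Among them are $\nu$ pairwise nonadjacent intervals $I_1,\dots,I_\nu$. Their common length $\ell$ satisfies $y\le\ell\le p\le\sqrt n$.

Fix such a family of intervals. Let $r=c_1y/\ell$ and $g(u)=\min\{1,2(1-|u|/r)_+\}$, with $c_1\le1$ so small that $\ell\,\mathbb Eg(X_0)\le y/3$. By (3.4), $r\ge2h$ for large $k$. Hence $N(I_i)>y$ forces
$$\chi_i:=\chi\big(3S_{I_i}(g)/(2y)\big)=1.$$
By (2.1), $\mathbb E\chi_i\le C\ell r/y^2\le C/y$. Lemmas 2.1 and 3.1 now give
$$\mathbb E\prod_{i\le\nu}\chi_i\le Cy^{-\nu}+Cy^{-2}\ell\,\Gamma(\ell,r)\le Cy^{-\nu}+C\ell^{4-a}y^{-4}.$$

There are $O(k)$ values of $\ell$, and $O(n/\ell)$ families for each. So the probability of failure is at most
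$$Ck\big(ny^{-\nu}+ny^{-1-a}+n^{1+(3-a)/2}y^{-4}\big).$$
At $\varepsilon=0$ the three exponents of $n$ are
$$1-\frac{\nu(1-\beta)}2,\qquad1-\frac{(a+1)(1-\beta)}2,\qquad\frac{1+4\beta-a}2.$$
All are negative, so the bound is summable in $k$ when $\varepsilon$ is small. ∎

**Theorem 3.6.** *Assume* (A1)–(A3).

(i) *If $I_1(\psi)<\infty$, then $\Delta_m=o(\psi_m)$ almost surely.*

(ii) *Suppose* (A4) *holds with $a>a_1$. If $I_0(\psi)<\infty$, then $\Delta_m=o(\psi_m)$ almost surely. Moreover, the negative part of $\Delta_m$ is $O(\sqrt{\log\log m})$ almost surely.*

(iii) *Suppose* (A4) *holds with $a>a_3$, or with $a>a_2$ and no ties. Then $\Delta_m=O(\sqrt{\log\log m})$ almost surely.*

*Proof:* (i) By (2.2) and (3.2), $\|\max_{n\le m\le2n}|\Delta_m|\|_2\le Ck$. Hence $\sum_k\psi_{2^k}^{-2}\max_{n\le m\le2n}\Delta_m^2$ has finite mean, and its terms tend to zero almost surely.

(ii) The first assertion follows in the same way from Lemmas 3.2 and 3.3. For the second, $-Y_i(K_z)\le Cph\le b$ for large $k$, so with the minus sign there is no truncation in Lemma 3.4. Take a union bound over $\mathcal Z_k$, then apply the Borel–Cantelli lemma and Lemma 3.2.

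(iii) If $a>a_3$, then (3.3) permits $\tau<1/2$. If $a_2<a\le a_3$, then $a>3$ and (3.3) permits $\tau<\beta$. By Lemma 3.5 there is eventually no truncation with the plus sign either, and we conclude as in (ii). ∎

## 4. Examples and exact convergence rates

We now show that Theorem 3.6 is sharp. Assume (A2). All the examples have the standard normal density $f$, with distribution function $F$.

Let $\phi$ be a continuous probability density supported in $[-1,-1/2]$. Put $\phi_r(y)=r^{-1}\phi(y/r)$ and $\bar\phi_r(y)=\phi_r(-y)$. Because the supports have bounded overlap,
$$\sup_y\sum_kr(k)\phi_{r(k)}(y)<\infty\quad\text{for every decreasing geometric sequence }r(k).\tag{4.1}$$

Fix $\alpha\in\{0,1\}$ and suppose $I_\alpha(\psi)=\infty$. The numbers $u_k=\min(1,k^{2\alpha}\psi_{2^{k+1}}^{-2})$ then have infinite sum. Choose $\eta_k\in(0,1]$ tending to zero with $\sum\eta_k^2u_k=\infty$, and put $\lambda_k=(\eta_ku_k)^{-1/2}$. We use only the *scales* $k\ge k_0$ with $\lambda_k\le k$, where $k_0$ is large. All sums over $k$ below are restricted to them.

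At scale $k$, suppressing the index, put
$$n=2^k,\qquad\rho=c_0n^{-\beta},\qquad L=\lceil\lambda_k\sqrt{n\rho}\,\rceil,\qquad\pi=\eta_k\rho/L^2.$$
Here $c_0\le1$ is so small that $K(-y/h_m)\ge K(0)/2$ for $|y|\le\rho$ and $n\le m\le2n$. Since $n\pi\asymp\eta_k\lambda_k^{-2}$, and the discarded scales contribute a finite sum,
$$n\pi\to0,\qquad\sum_kn\pi=\infty,\qquad\frac{L^2}{nh_n}\to\infty,\qquad\frac{Lk^\alpha}{\psi_{2n}\sqrt{nh_n}}\to\infty.\tag{4.2}$$
It therefore suffices to produce, for infinitely many $k$, an $m\in(n,2n]$ with
$$S_m\big(K(-\cdot/h_m)\big)\ge cLk^\alpha.\tag{4.3}$$

**Lemma 4.1.** *Let $E_k$ be independent events with $\sum\mathrm P(E_k)=\infty$. If $\mathrm P(G_k\mid E_k)\to1$, then almost surely infinitely many $G_k$ occur.*

*Proof:* Given $B>0$ and $k_1$, choose finitely many indices $k\geq k_1$ for which $\sum\mathrm P(E_k)\in[B,B+1]$. The probability that no corresponding $G_k$ occurs is at most $e^{-B}+(B+1)\sup_{k\ge k_1}\mathrm P(G_k^c\mid E_k)$. Let $k_1\to\infty$, and then $B\to\infty$. ∎

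### 4.1. Sequences with ties

The first example is a version, with infinitely many window lengths, of the moving extremes that motivate (A3) in [8].

**Proposition 4.2.** *If $a<(1+\beta)/(1-\beta)$ and $I_0(\psi)=\infty$, there is a sequence satisfying* (A1), (A3), (A4) *with $\limsup_m\Delta_m/\psi_m=\infty$ almost surely.*

*Proof:* For $j\ge0$ let
$$\Lambda_j(y)=\sum_k\pi(L-j)_+\int_y^\infty\phi_\rho.$$
By (4.1), $|\Lambda_0'|\le f$ if $k_0$ is large, so $Fe^{\Lambda_0}$ is a distribution function. Let the $U_t$ have this distribution. Let $Y_{k,s}\in[-\infty,0)$ have distribution function $\exp(-\pi\int_y^\infty\phi_\rho)$, so that $Y_{k,s}=-\infty$ with probability $e^{-\pi}$. Take all these variables independent, and define
$$X_t=\max\Big(U_t,\ \sup_k\max_{t\le s<t+L}Y_{k,s}\Big).$$

This sequence is stationary and associated, with marginal $F$. For $j\ge1$,
$$\mathrm P(X_0\le u,X_j\le v)=F(u)F(v)e^{\Lambda_j(\max(u,v))}.$$
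Differentiation shows that $g_{1,j}$ is symmetric, and
$$g_{1,j}(u,v)=f(u)\big(f(v)+F(v)\Lambda_j'(v)\big)e^{\Lambda_j(v)}\quad(u<v),\qquad g_{2,j}=-F^2\Lambda_j'e^{\Lambda_j}.$$
For $j_1\geq1$ we have
$$\sum_{j\ge j_1}|\Lambda_j'|\le\sum_{k:L>j_1}\eta_k\rho\,\phi_\rho,\qquad\sum_{j\ge j_1}\Lambda_j\le\sum_{k:L>j_1}\rho.$$
Thus (4.1) gives (A3). Since $\Lambda_j=0$ on $[0,\infty)$ and $\int_{-\infty}^0F<\infty$, Hoeffding's identity gives
$$j^a\operatorname{Cov}(X_0,X_j)\le C\sum_k\pi L^{a+1}\le C\sum_kk^{a+1}n^{(a+1)(1-\beta)/2-1}<\infty.$$

Let $E_k$ be the event that exactly one of $Y_{k,1},\dots,Y_{k,3n}$ is finite, and that its index $m$ lies in $(n,2n]$. These events are independent, and $\mathrm P(E_k)\sim n\pi$.

Let $X'$ be the sequence obtained by omitting the $Y_{k,s}$ of scale $k$. It is independent of those variables, and $\mathrm P(X_t'\ne X_t)\le\pi L$. The computation above shows that $X'$ satisfies (2.1) uniformly in $k$. Given $E_k$ and $m$, with $g=K(-\cdot/h_m)$,
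$$S_m(g)\ge\sum_{t=1}^{m-L}g(X_t')+\frac{K(0)}2\sum_{t=m-L+1}^m\mathbf 1_{[-2,-1]}(X_t')-m\,\mathbb Eg(X_0).$$
The right side has mean at least $L(c-Ch_n-Cn\pi)$. Its variance is at most $C(nh_n+L)=o(L^2)$. Chebyshev's inequality and Lemma 4.1 give (4.3) infinitely often. ∎

### 4.2. Sequences without ties

We treat two cases together: $\alpha=0$ with $a<a_2$, and $\alpha=1$ with $a<a_1$. We may assume $a>1$.

Each $X_t$ will be drawn from a random density, equal to $f$ plus centered terms of three kinds. Rare *pulses* produce (4.3), but by themselves violate (A3). *Reservoirs* create independent fluctuations near the origin. *Correctors* respond to those fluctuations at other times, and cancel the part of the pulse covariance that violates (A3).

Write $g\succeq g'$ if $\int_y^\infty(g-g')\ge0$ for every $y$. Then $\bar\phi_R\succeq\phi_r\succeq\phi_{r'}$ whenever $r\le r'$ and $R>0$.

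Fix a small $\varepsilon\in(0,\beta/2)$ and an integer $M\ge1/\varepsilon$. At each scale put $w=\sqrt\rho$, $w'=n^\varepsilon w$, and
$$r_l=\rho^{1-l/(2M)},\quad d_l=\phi_{r_l}-\phi_w\quad(0\le l\le M),\qquad b_l=d_l-d_{l+1}\quad(l<M),\qquad\tilde d=\bar\phi_{w'}-\phi_{w'}.$$
Then $d_M=0$ and $r_{l+1}\le Cn^\varepsilon r_l$. Each of $d_l$, $b_l$ and $\tilde d\pm d_0$ is $\succeq0$.

**Pulses.** Define time lengths and a function $\omega$ on $\mathbb Z$ by
$$\begin{aligned}\alpha=0:&\quad T_0=T=\lceil n^{\max(1/2,\beta)+\varepsilon}\rceil,&&\omega(s)=T^{-1}\mathbf 1\{-T<s\le0\};\\ \alpha=1:&\quad T_0=\lceil n^{(1+\beta)/2+\varepsilon}\rceil,\ \ T=\lceil n^\varepsilon T_0\rceil,&&\omega(s)=-s^{-1}\mathbf 1\{T_0<|s|\le T\}.\end{aligned}$$
The restrictions on $a$ say that $(a-1)\max(1/2,\beta)<2\beta$ and $(a-1)(1+\beta)/2<2\beta$, respectively. So, for small $\varepsilon$,
$$T\le Cn^{1-\varepsilon},\qquad T_0\rho\ge cn^\varepsilon,\qquad\rho^2T^a/T_0\le Cn^{-3\varepsilon}.\tag{4.4}$$

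Let $\zeta_s^\pm$ be Bernoulli variables with mean $\pi$, independent over times, signs and scales. If $\alpha=0$, the pulse term is
$$\Pi_t=Q_td_0,\qquad Q_t=L\sum_s\omega(t-s)(\zeta_s^+-\pi).$$
If $\alpha=1$, it is $\Pi_t=Q_t^+(\tilde d+d_0)+Q_t^-(\tilde d-d_0)$, where
$$Q_t^\pm=L\sum_s\big[\omega_\pm(t-s)(\zeta_s^+-\pi)+\omega_\mp(t-s)(\zeta_s^--\pi)\big]$$
and $\omega_\pm$ are the positive and negative parts of $\omega$. In both cases $\Pi_t$ is nondecreasing, for $\succeq$, in every $\zeta_s^\pm$.

**Lemma 4.3.** *The function $(u,v)\mapsto\operatorname{Cov}(\Pi_0(u),\Pi_j(v))$ equals*
$$\kappa(j)\,d_0\otimes d_0+\tilde\kappa(j)\,\tilde d\otimes\tilde d,$$
*where $\kappa,\tilde\kappa$ are even, vanish for $|j|>2T$, and are bounded by $C\rho/T_0$. Moreover,*
$$\sum_j|\kappa(j)|\le C\eta_k\rho,\qquad\sum_j|\tilde\kappa(j)|\le Ck^2\rho.$$

*Proof:* The variables $\zeta_s^+-\zeta_s^-$ and $\zeta_s^++\zeta_s^-$ are uncorrelated. Hence the formula holds with
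$$\kappa(j)=(1+\alpha)\pi(1-\pi)L^2\sum_s\omega(s)\omega(s-j).$$
For $\alpha=0$ we have $\tilde\kappa=0$, and for $\alpha=1$, $\tilde\kappa$ is the same expression with $|\omega|$ in place of $\omega$. Since $\pi L^2=\eta_k\rho$ and $\sum\omega^2\le C/T_0$, only the bound on $\sum|\kappa|$ for $\alpha=1$ needs an argument.

Let $\iota(s)=\mathbf 1\{T_0<|s|\le T\}$. For $j\geq1$, partial fractions give
$$\sum_s\omega(s)\omega(s-j)=-\frac2j\sum_{s\ge1}\frac{\iota(s)}s\big(\iota(j-s)-\iota(j+s)\big).$$
The last difference vanishes unless $|j-s|\le U<j+s$ for $U=T_0$ or $U=T$. For either $U$, symmetry in $j,s$ bounds the sum of $1/(js)$ over these pairs by
$$2\sum_{s\ge1}\frac{\min(2s,U+1)}{s\max(s,U/2)}\le12.\qquad∎$$

**Reservoirs.** For each scale and each $0\le l<M$ put $R=\rho/r_l$. Introduce six *switches* $e=(k,l,i,\pm)$, $i=1,2,3$, whose *targets* $r_e$ are $r_l,r_{l+1},w$ for $i=1,2,3$. Write $\epsilon_e=\pm1$ for the sign of $e$.

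At time $t$, switch $e$ is on if $\xi_{e,t}=1$. The $\xi_{e,t}$ are Bernoulli variables with means $p_e=r_e/R$, independent of each other and of the pulses. Since $p_e\le\rho^{1/(2M)}$, the sum of all the $p_e$ is at most $1/2$ for large $k_0$. In particular, almost surely only finitely many switches are on at any time.

The switches with $l=0$ and a given sign, from all scales together, form one reservoir, with $R=1$. For $l\ge1$, the three switches with given $k$, $l$ and sign form one reservoir. Each reservoir has a random density $\Phi_t$:

- For sign $+$, $\Phi_t=\phi_r$, where $r$ is the smallest target among its switches that are on. If none is on, $\Phi_t=\phi_R$.
- For sign $-$, $\Phi_t=\phi_r$, where $r$ is the largest such target. If none is on, $\Phi_t=\bar\phi_R$.

The reservoir term is $P_t=\delta R(\Phi_t-\mathbb E\Phi_t)$, and it is nondecreasing for $\succeq$ in each $\epsilon_e\xi_{e,t}$. The small constant $\delta>0$ will be fixed before $k_0$. Constants may depend on $\delta$ unless stated otherwise.

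Let $A_e$ be the event that, at time $0$, no switch of the reservoir of $e$ with a strictly smaller target (strictly larger, for sign $-$) is on. Put $q_e=\mathrm P(A_e)\ge1/2$ and $\gamma_e=\mathbb E(\Phi_0\mid A_e,\xi_{e,0}=0)$. This is a probability density on $[-R,R]$. By (4.1), summing over the switches of the reservoir,
$$\gamma_e\le2\Big(\phi_R+\bar\phi_R+\sum_{e'}p_{e'}\phi_{r_{e'}}\Big)\le C/R.$$

Turning $e$ on makes $\Phi_0$ equal to $\phi_{r_e}$ on $A_e$, and changes nothing outside $A_e$. Therefore the variables
$$\mu_{e,t}=\frac{\epsilon_e(\xi_{e,t}-p_e)}{\delta r_e(1-p_e)q_e}$$
satisfy
$$\operatorname{Cov}(P_0(u),\mu_{e,0})=\epsilon_e(\phi_{r_e}-\gamma_e)(u),\qquad|\mu_{e,t}|\le\frac C{r_l},\qquad v_e:=\operatorname{Var}\mu_{e,t}\le\frac C\rho.\tag{4.5}$$

**Correctors.** The corrector term for $(k,l)$ is $Z_tb_l$, where
$$Z_t=\sum_e\sum_sc_e(s)\mu_{e,t-s}$$
and $e$ runs over its six switches. The next lemma supplies nonnegative weights $c_e$, so this term is also nondecreasing for $\succeq$ in each $\epsilon_e\xi_{e,s}$.

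**Lemma 4.4.** *If $k_0$ is large, there are even nonnegative sequences $c_e$ with*
$$\sum_sc_e(s)\le C\eta_k\rho,\qquad c_e(s)\le C\rho T_0^{-1}e^{-|s|/T},$$
*and the following property. At each lag $j\ge1$, the covariance of the corrector term with itself, plus its covariances in both orders with its two reservoir terms, equals*
$$-\kappa(j)\big(d_l\otimes d_l-d_{l+1}\otimes d_{l+1}\big)+\mathcal E_{k,l,j},\tag{4.6}$$
*where*
$$\mathcal E_{k,l,j}=-\sum_e\epsilon_ec_e(j)\,(\gamma_e\otimes b_l+b_l\otimes\gamma_e).$$

*Proof:* For an even sequence $\theta$ put $(\theta_1,\theta_2,\theta_3)=(-\theta,\theta-\kappa,\kappa)$, and let $c_e=(\theta_i)_\pm$ for $e=(k,l,i,\pm)$. Then
$$\sum_e\epsilon_ec_e(j)\phi_{r_e}=-\theta(j)b_l-\kappa(j)d_{l+1}.$$
By (4.5), the sum of covariances in the statement is
$$\Big(\sum_ev_e\,c_e*c_e-2\theta\Big)(j)\,b_l\otimes b_l-\kappa(j)\big(d_{l+1}\otimes b_l+b_l\otimes d_{l+1}\big)+\mathcal E_{k,l,j}.$$
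This equals (4.6) provided that
$$\theta=\tfrac12\Big(\kappa+\sum_ev_e\,c_e*c_e\Big).\tag{4.7}$$

Use the norms $\|c\|=\sum_s|c(s)|e^{|s|/T}$ and $\|c\|_*=\sup_s|c(s)|e^{|s|/T}$. They satisfy $\|c*c'\|\le\|c\|\|c'\|$ and $\|c*c'\|_*\le\|c\|\|c'\|_*$. By Lemma 4.3, $\|\kappa\|\le C\eta_k\rho$. Since $\eta_k\to0$, we have $24\|\kappa\|\max_ev_e\le1$ for large $k_0$.

On the ball $\|\theta\|\le\|\kappa\|$ of even sequences, each $c_e$ is a $1$-Lipschitz function of $\theta$ with norm at most $2\|\kappa\|$. The right side of (4.7) thus maps the ball into itself with Lipschitz constant at most $1/2$, and has a fixed point.

At the fixed point, $2\|\theta\|_*\le\|\kappa\|_*+\frac12(\|\theta\|_*+\|\kappa\|_*)$. Hence $\|\theta\|_*\le\|\kappa\|_*\le C\rho/T_0$, and both bounds on $c_e$ follow. ∎

**Proposition 4.5.** *Suppose that $a<a_2$ and $I_0(\psi)=\infty$, or that $a<a_1$ and $I_1(\psi)=\infty$. Then there is a sequence without ties satisfying* (A1), (A3), (A4) *with $\limsup_m\Delta_m/\psi_m=\infty$ almost surely. In the second case it also satisfies $\liminf_m\Delta_m/\psi_m=-\infty$ almost surely.*

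*Proof:* **Step 1: truncation.** Restrict the sum defining $Z_t$ to $|s|\le n$. Then project $Z_t$ onto $[-\delta r_l,\delta r_l]$, $Q_t^\pm$ onto $[-\delta\rho,\delta\rho]$, and $Q_t$ onto $[-\delta\rho,\delta w]$. Finally subtract the means. Denote the results by $\overline Z_t,\overline Q{}_t^\pm,\overline Q_t$, and the resulting pulse term by $\overline\Pi_t$. These operations preserve monotonicity. As $Q_t\ge-\pi L\ge-\delta\rho$, the variable $Q_t$ is cut only from above, and $-\delta\rho\le\overline Q_t\le2\delta w$.

Before projection, each variable is a sum of independent centered terms, with variance at most $C\rho/T_0\le Cn^{-\varepsilon}\rho^2$. By (4.4), (4.5) and $\lambda_k\le k$, the summands of $Z_t$, $Q_t^\pm$ and $Q_t$ are bounded by $Ckn^{-\varepsilon}$ times $r_l$, $\rho$ and $w$, respectively. By Bernstein's inequality, each projection acts with probability at most $2\exp(-cn^\varepsilon/k)$.

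All these variables are bounded by a fixed power of $n$, and the restriction to $|s|\le n$ changes $Z_t$ by at most $Ce^{-cn^\varepsilon}$. So each variable has changed by at most $C\exp(-n^{\varepsilon/2})$ in $L^2$.

**Step 2: the sequence.** Define
$$f_t=f+\sum_{\text{reservoirs}}P_t+\sum_k\Big(\overline\Pi_t+\sum_{l<M}\overline Z_tb_l\Big).$$
The series converges absolutely in $L^1$, and at each point only finitely many of its terms can be nonzero. Each added term is centered, is supported in $[-1,1]$, and has integral zero.

The negative parts of the added terms sum to at most
$$C\delta\sum_rr(\phi_r+\bar\phi_r),$$
with $C$ independent of $\delta$ and $k_0$. Here $r$ runs over $1$ and, for every scale, over $r_0,\dots,r_M$, $w'$ and $\rho/r_l$, $1\le l<M$. For the reservoirs this uses $Rp_e=r_e$. By (4.1) we can fix $\delta$ so that this bound is at most $f(1)$. Then $f_t$ is a probability density.

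Let $U_t$ be independent uniform variables on $(0,1)$, independent of everything else, and let $X_t$ be the $U_t$-quantile of $f_t$. The sequence is stationary, with marginal density $\mathbb Ef_t=f$. It is nondecreasing in the independent variables $U_s$, $\zeta_s^\pm$ and $\epsilon_e\xi_{e,s}$, so it is associated. For $j\ge1$ the pair $(X_0,X_j)$ has density $\mathbb E(f_0\otimes f_j)$, so there are no ties.

**Step 3: (A3) and (A4).** We have
$$g_{1,j}(u,v)-f(u)f(v)=\operatorname{Cov}(f_0(u),f_j(v)).$$
By independence, only the pairs of terms considered in Lemmas 4.3 and 4.4 contribute. The first term of (4.6) telescopes in $l$ and cancels $\kappa(j)d_0\otimes d_0$. Hence
$$g_{1,j}-f\otimes f=\sum_k\Big(\tilde\kappa(j)\,\tilde d\otimes\tilde d+\sum_{l<M}\mathcal E_{k,l,j}+\mathcal T_{k,j}\Big),\tag{4.8}$$
where $\mathcal T_{k,j}$ is the error due to Step 1 and is supported in $[-1,1]^2$.

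We claim that $|\mathcal T_{k,j}|\le Cn^{-1}j^{-4}$. In a covariance with a corrector of scale $k$, a reservoir term may be replaced by its conditional expectation given the switches of that scale. This is bounded by $C/\rho$, as are $d_0$, $b_l$ and $\tilde d$. For $j\le2n$ the claim thus follows from Step 1 and the Cauchy–Schwarz inequality. For $j>2n$ the truncated covariances vanish, while the untruncated ones sum to at most $n^Ce^{-j/T}$ in absolute value. The claim then follows from (4.4).

At each fixed scale, the series over $j$ converges absolutely and uniformly. Since $\gamma_e\le Cr_l/\rho$,
$$\sum_j|\mathcal E_{k,l,j}(u,v)|\le C\eta_kr_l\big(|b_l(u)|+|b_l(v)|\big),\qquad\sum_j|\tilde\kappa(j)|\,\|\tilde d\|_\infty^2\le Ck^2n^{-2\varepsilon}.$$
By (4.1) and $\eta_k\to0$, the sums of these bounds over $k$ converge uniformly and are bounded. This proves (A3).

Now integrate (4.8) against $uv$. The functions $\gamma_e$, $b_l$ and $\tilde d$ have $L^1$ norm at most $2$, and are supported within distance $R$, $r_{l+1}$ and $w'$ of the origin. Also $Rr_{l+1}\le Cn^\varepsilon\rho$ and $w'^2=n^{2\varepsilon}\rho$. Therefore
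$$\operatorname{Cov}(X_0,X_j)\le C\sum_kn^{2\varepsilon}\rho^2T_0^{-1}e^{-j/T}+Cj^{-4}\le Cj^{-a},$$
by (4.4), $e^{-j/T}\le C(T/j)^a$ and $a<3$.

**Step 4: large errors.** For $n<m\le2n$, let $E_{k,m}$ be the event that $\zeta_m^+$ is the only variable $\zeta_s^\pm$ of scale $k$, with $-n\le s\le3n$, that equals $1$. The events $E_k=\bigcup_mE_{k,m}$ are independent, and $\mathrm P(E_k)\sim n\pi$.

Fix $m$, put $g=K(-\cdot/h_m)$, and write $S_m(g)=A+B+D$, where
$$A=\sum_{t=1}^m\int g\overline\Pi_t,\qquad B=\sum_{t=1}^m\int g\,(f_t-f-\overline\Pi_t),\qquad D=\sum_{t=1}^m\Big(g(X_t)-\int gf_t\Big)$$
and $\overline\Pi_t$ is the pulse term of scale $k$. These three variables are centered and uncorrelated, so $\mathbb EB^2\le Cnh_n$ by (2.1). Moreover, $B$ is independent of $E_{k,m}$.

On the support of $g$ we have $d_0=\phi_\rho$ and $\tilde d=0$, and $\int g\phi_\rho\ge K(0)/2$. On $E_{k,m}$ the pulse coefficients at times $1\le t\le m$ are deterministic and, for large $k$, unchanged by the projections. If $\alpha=0$, this gives
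$$\sum_{t=1}^m\overline Q_t\ge L-m\pi L\ge L/2.$$
If $\alpha=1$, the centering constants cancel because $Q_t^+$ and $Q_t^-$ have the same distribution, and
$$\sum_{t=1}^m\big(\overline Q{}_t^+-\overline Q{}_t^-\big)=L\sum_{T_0<s\le T}\frac1s\ge cLk.$$
Thus, on $E_{k,m}$, $A$ equals a constant that is at least $cLk^\alpha$.

Given the densities $f_t$, the $X_t$ are independent. Hence
$$\mathbb E(D^2\mid E_{k,m})\le\sum_{t=1}^m\int g^2(f+\overline\Pi_t)\le C(nh_n+|A|).$$
By (4.2), $\mathbb E((B+D)^2\mid E_{k,m})=o(A^2)$ uniformly in $m$. Chebyshev's inequality and Lemma 4.1 give (4.3) infinitely often.

When $\alpha=1$, using $\zeta_m^-$ in place of $\zeta_m^+$ reverses the sign of $A$ and proves the last assertion. ∎

### 4.3. Exact rates

Let $\mathcal P_a$ be the class of sequences satisfying (A1), (A3) and (A4). Call $\psi$ an *upper sequence* for a class if $\Delta_m=O(\psi_m)$ almost surely for each of its members.

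**Theorem 4.6.** *Assume* (A2), *and let $\psi$ be positive and nondecreasing.*

(i) *If $0<a<a_1$, then $\psi$ is an upper sequence for $\mathcal P_a$ if and only if $I_1(\psi)<\infty$.*

(ii) *If $a_1<a<a_3$, then $\psi$ is an upper sequence for $\mathcal P_a$ if and only if $I_0(\psi)<\infty$.*

(iii) *If $a>a_3$, then $\sqrt{\log\log m}$ is an upper sequence for $\mathcal P_a$, and no sequence $o(\sqrt{\log\log m})$ is.*

*For the subclass without ties, the same statements hold with $a_2$ in place of $a_3$.*

*Proof:* The upper bounds are Theorem 3.6. Necessity in (i), and in (ii) for $a<a_2$, is Proposition 4.5. If $a_2\le a<a_3$, then $\beta>1/2$ and $a_3=(1+\beta)/(1-\beta)$, so Proposition 4.2 applies. Finally, all the classes contain the independent standard normal sequence. For it, by Hall [7],
$$\limsup_m\frac{\Delta_m}{\sqrt{2\log\log m}}=\Big(f(0)\int K^2\Big)^{1/2}>0\quad\text{almost surely.}\qquad∎$$

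Under (A1)–(A3), then, geometrically decreasing covariances give the pointwise rate of independent samples for every $\beta\in(0,1)$. With no covariance rate at all, $\Delta_m=o\big((\log m)^{3/2}(\log\log m)^{1/2+\varepsilon}\big)$ almost surely for every $\varepsilon>0$, and Proposition 4.5 shows that $\varepsilon=0$ is not possible.
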